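# SHAPLEY INTERACTIONS AND SHOCK WAVES IN SCALAR CONSERVATION LAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shapley interactions are meant to reveal which parts of an input act together. For models of physical processes, they have recently been read as signs of nonlinear behaviour such as merging waves. The existing continuum theory, however, needs smooth masks and a smooth model, and it does not say which physical events an interaction measures. In this work, we answer this question for scalar conservation laws. For uniformly convex fluxes on the line, all bounded data and almost every time, we compute the limit of the hard-mask Shapley values and pair interactions under arbitrary mesh refinement. Distinct points interact only through shocks that absorb both of their characteristics, and all other pair mass collapses onto the diagonal. For the Burgers equation, the limit commutes with vanishing viscosity. Its kernel determines when any two characteristics merge, and its second moment is a weighted integral of the energy dissipation. In every dimension, we show that, away from shocks, long-range interactions of all orders are exponentially small and Shapley values reproduce the kinetic formulation of the equation.

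## 1 INTRODUCTION

Conservation laws describe the transport of quantities such as mass or momentum. Their typical nonlinear effect is the *shock*, which forms when fast parts of a wave catch up with slow ones. They are also a standard test case for neural operators and for methods that explain them.

OperatorSHAP-IQ (Anonymous, 2026) assigns Shapley interactions to pairs of input regions. Its authors find almost no interaction for the heat equation and strong interaction for the Burgers equation, which they attribute to merging waves. Their theory does not reach this interpretation. It treats smooth functions of finitely many measures, whereas their experiments switch every mesh cell on or off, a gap noted in their Section B.10. Moreover, such a mask inserts a discontinuity at every boundary between an active and an inactive cell. A typical coalition therefore produces many shocks that the explained solution does not have. It is not evident that the attributions converge, or that they retain information about the original waves.

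We show that they do both. Our results are the following:

(i) We determine the continuum limit of Shapley values and pair interactions for convex conservation laws on the line, with no regularity assumption on the data and no restriction on the number of shocks (Theorem 3).

(ii) For the Burgers equation, we recover merging times and energy dissipation from the limit kernel (Corollary 5). For nonnegative data, we also give the Shapley density of a point readout in closed form (Theorem 6).

(iii) For genuinely nonlinear fluxes in any dimension, we prove that long-range interactions vanish along regular characteristics, and we identify the Shapley values there (Theorem 8).

## 2 RELATED WORK

**Shapley values and interactions.** The Shapley value averages marginal contributions over Bernoulli coalitions (Owen, 1972), and many interaction indices have an analogous form (Fujimoto et al., 2006). Anonymous (2026) establishes this form for all orders of the Faithful Shapley Interaction Index (FSII) of Tsai et al. (2023). We use that representation throughout.

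**Continuum limits.** Aumann & Shapley (1974) developed values for non-atomic games, and the renewal theorem of Neyman (1982) underlies the treatment of threshold games. Stiller et al. (2026) and Anonymous (2026) obtain limits for neural operators with finitely many smooth masks. Belahcen & Mussard (2026) obtain one by splitting the features of a $C^1$ model into micro-players. Our games depend on a continuum of measures and are not smooth, so these limit theorems do not apply.

**Sensitivity of conservation laws.** First variations of entropy solutions are well understood in the convex case (Bressan & Guerra, 1997; Bouchut & James, 1999; Ulbrich, 2002). The function $g\circ X$ below is the adjoint state of that theory, and formally differentiating the shock position in it suggests our pair kernel. The new step is to prove that the mixed differences of randomly masked data have this limit. The kinetic description of solutions goes back to Brenier (1984) and Lions et al. (1994). Following a single added cell is analogous to following a second-class particle (Ferrari & Kipnis, 1995). Wave interaction functionals (Bianchini & Modena, 2014) also assign weights to pairs of waves, but do not arise from a game. We know of no earlier continuum limit of Shapley interactions through shocks.

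## 3 BACKGROUND

We first recall mixture indices and the solution formula for convex conservation laws. We then define the games.

### 3.1 Attributions for finitely many players

Let $v$ be a game on $[n]$ and $R\subseteq[n]$. For $S\subseteq[n]\setminus R$, put $\Delta_Rv(S):=\sum_{Q\subseteq R}(-1)^{|R|-|Q|}v(S\cup Q)$. Let $\mathbb E_t$ denote expectation when $S$ contains each player outside $R$ independently with probability $t$. For a weight $w\in C^1([0,1])$, the *mixture index* is

$$I^w(v;R):=\int_0^1\mathbb E_t[\Delta_Rv]\,w(t)\,dt. \tag{1}$$

The weight $w=1$ gives the Shapley value $\phi_i(v)$ on singletons and the Shapley interaction index on pairs. The FSII of maximum order two has $w=4-6t$ on singletons and $w=6t(1-t)$ on pairs. Every other maximum order also has polynomial weights (Anonymous, 2026, Thm. 5).

### 3.2 Conservation laws

We write $\mathcal Fu$ for the entropy solution (Kruzhkov, 1970) at time $T>0$ of

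$$\partial_\tau u+\operatorname{div}f(u)=0 \tag{2}$$

with initial state $u$. Point values refer to its upper semicontinuous representative. Physical time is $\tau$, while $t$ is always the level in Eq. (1).

Until Section 4.4, the domain is $\mathbb R$ and $f\in C^2$ satisfies $\kappa\le f''\le1/\kappa$ for some $\kappa>0$. For bounded data, this covers every flux with $f''>0$. Let $L$ be the Legendre transform of $f$, and define the *action*

$$\mathcal A_u(x,y):=P_u(y)+T\,L\Big(\frac{x-y}{T}\Big),\qquad P_u(y):=\int_0^yu.$$

Let $Y^-(x)\le Y^+(x)$ be its smallest and largest minimizer in $y$. The Lax–Oleinik formula (Lax, 1957) states that

$$\mathcal Fu(x)=L'\Big(\frac{x-Y^-(x)}{T}\Big),\qquad Y^+(x)\le Y^-(x')\ \text{ for }x<x',$$

and that $\mathcal Fu=\partial_x\min_y\mathcal A_u(x,y)$ almost everywhere.

**Definition 1** (Basins and destinations). A *shock* is a point $x$ with $Y^-(x)<Y^+(x)$. Its *basin* is $J=(Y^-(x),Y^+(x))$, and its *strength* is $[u]_J:=\mathcal Fu(x-)-\mathcal Fu(x+)>0$. It is *simple* if the action at $x$ has exactly two minimizers. The *destination* $X_u(y)$ is the point $x$ with $Y^-(x)\le y\le Y^+(x)$.

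The basin consists of the starting points of the characteristics that the shock has absorbed. The destination is unique at every Lebesgue point of $u$ (Lemma 9).

We set $\mathcal F^0:=\mathcal F$ and, for $\varepsilon>0$,

$$\mathcal F^\varepsilon u:=\partial_xW_u^\varepsilon,\qquad W^\varepsilon_u(x):=-\varepsilon\log\int_{\mathbb R}e^{-\mathcal A_u(x,y)/\varepsilon}\,dy. \tag{3}$$

For the Burgers flux $f(u)=u^2/2$, this is the exact solution operator with viscosity $\varepsilon/2$ (Hopf, 1950). For other fluxes, it is only a regularization.

### 3.3 Hard-mask games

Fix a baseline $\bar u\in L^\infty(\mathbb R)$ and an input $u_0=\bar u+h$, where $h\in L^\infty(\mathbb R)$ vanishes outside $\Omega=[0,1]$. A *mesh* is a partition of $\Omega$ into intervals $B_1,\dots,B_n$ of positive length. Its *size* is $\delta:=\max_i|B_i|$.

**Definition 2** (Hard-mask game). For a readout $g\in C_c^1(\mathbb R)$ and $\varepsilon\ge0$, let $V^\varepsilon(u):=\int g\,\mathcal F^\varepsilon u\,dx$. The *hard-mask game* is

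$$v(S):=V^\varepsilon\Big(\bar u+h\sum_{i\in S}\mathbb 1_{B_i}\Big)-V^\varepsilon(\bar u),\qquad S\subseteq[n].$$

The *point game* $v_{x^\star}$ uses $\mathcal Fu(x^\star)$ in place of $V^\varepsilon(u)$.

## 4 INTERACTIONS AND SHOCKS

We first compute the continuum limit and then extract its physical content. The last two subsections treat point readouts and higher dimensions.

### 4.1 Continuum limit

Put $u_t:=\bar u+th$ and $X_t:=X_{u_t}$. Let $J_t(y)$ be the basin of $u_t$ that contains $y$, or the empty set if there is none. Define

$$\varphi(y):=h(y)\int_0^1g(X_t(y))\,w(t)\,dt, \tag{4}$$

$$\Phi(y,z):=h(y)h(z)\int_{\{t:\,z\in J_t(y)\}}\frac{g'(X_t(y))}{[u_t]_{J_t(y)}}\,w(t)\,dt, \tag{5}$$

$$\Phi^{\rm diag}(y):=T\,h(y)^2\int_{\{t:\,J_t(y)=\emptyset\}}f''(u_t(y))\,g'(X_t(y))\,w(t)\,dt. \tag{6}$$

Our main theorem has three parts. Part (i) identifies the first-order limit. Part (ii) says that distinct points interact only through a common shock. Part (iii) accounts for the remaining pair mass, which concentrates on the diagonal.

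**Theorem 3** (Shock limit). *Fix $f$, $\bar u$ and $h$. The following holds for almost every $T>0$, and for every $T>0$ for the Burgers flux with $\bar u=0$.*

*Let $g\in C_c^1(\mathbb R)$ and $w\in C^1([0,1])$. Let $v_m$ be the hard-mask games on any meshes of sizes $\delta_m\to0$, with any $\varepsilon_m\ge0$ tending to $0$. For $y\in B_i$ and $z\in B_j$, put*

$$\varphi_m(y):=\frac{I^w(v_m;\{i\})}{|B_i|},\qquad\Phi_m(y,z):=\frac{I^w(v_m;\{i,j\})}{|B_i|\,|B_j|},$$

*with $\Phi_m(y,z):=0$ if $i=j$. Then:*

*(i) $\varphi_m\to\varphi$ boundedly and almost everywhere on $\Omega$.*

*(ii) $\Phi_m\to\Phi$ almost everywhere on $\Omega^2$.*

*(iii) If $S_1,S_2\subseteq\Omega$ are unions of cells of every mesh, then*

$$\sum_{\substack{B_i\subseteq S_1,\ B_j\subseteq S_2\\ i\ne j}}I^w(v_m;\{i,j\})\ \longrightarrow\ \int_{S_1\times S_2}\Phi\,dy\,dz+\int_{S_1\cap S_2}\Phi^{\rm diag}\,dy. \tag{7}$$

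*Proof sketch (full proof in Section A.2).* For $\varepsilon>0$, the Hessian of $V^\varepsilon$ is a covariance under the Gibbs measure of the action. An exact identity relates its rows to a probability density in $x$. This bounds the Hessian by $C/|y-z|$, uniformly in the input and in $\varepsilon$. It also fixes the limit inside a simple shock, using only uniform convergence of the primitives, which random masks provide. The diagonal term then follows from the row sums of the interaction matrix. □

No relation between $\varepsilon_m$ and $\delta_m$ is required. Whenever $\Phi^{\rm diag}\ne0$, the limit has a singular part, so no pair density can represent it.

**Remark 4** (Fixed viscosity). For fixed $\varepsilon>0$, the Hessian kernel $H$ of Lemma 10 is bounded and depends continuously on $(P_u,y,z)$. The same proof then gives the pair density $h(y)h(z)\int_0^1H_{u_t}(y,z)w(t)\,dt$, with no diagonal term. This is the limit field of OperatorSHAP-IQ, and Eq. (7) describes its degeneration as the viscosity vanishes.

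### 4.2 Merging times and dissipation

Consider the Burgers equation with $\bar u=0$ and the FSII weight $w(t)=6t(1-t)$. Take the first-moment readout, that is, $g(x)=x$ within distance $T\|u_0\|_\infty$ of $\Omega$.

Let $J^\tau(y)$ be the basin containing $y$ for the *unmasked* solution $u$ at time $\tau$. The *merging time* of two points is $\theta(y,z):=\inf\{\tau:z\in J^\tau(y)\}$, and the *dissipation rate* is $\mathcal D(\tau):=-\frac{d}{d\tau}\int u^2/2\,dx$.

**Corollary 5** (Physical content). *In this setting, $\Phi(y,z)=u_0(y)u_0(z)K(y,z)$, where*

$$K(y,z)=\int_{\min\{\theta(y,z),T\}}^T\frac{w(\tau/T)}{|J^\tau(y)|}\,d\tau,\qquad y\ne z\in\mathbb R. \tag{8}$$

*The kernel $K$ has the following properties.*

*(i) $K(y,z)>0$ if and only if $y$ and $z$ merge before time $T$.*

*(ii) $K$ determines the merging times. With $s:=\min\{\theta(y,z)/T,1\}$,*

$$\int_{\mathbb R}\min\{K(y,z),K(y,z')\}\,dz'=T\,(1-3s^2+2s^3).$$

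*(iii) Its second moment measures dissipation:*

$$\iint_{\mathbb R^2}(y-z)^2K(y,z)\,dy\,dz=2\int_0^Tw(\tau/T)\,\tau^3\,\mathcal D(\tau)\,d\tau.$$

The proof is in Section A.3. If $u_0\neq0$ almost everywhere on the basins, then $K$ can be read off from $\Phi$. A single interaction map at time $T$ then encodes the whole history of shock mergers.

### 4.3 Point readouts

A point game jumps when a shock crosses the query point. Its Shapley values nevertheless have a simple limit. We call a sequence of meshes *quasi-uniform* if $\max_i|B_i|/\min_i|B_i|$ stays bounded. We fix a point $y_i$ in each cell $B_i$.

**Theorem 6** (Point readouts). *Consider the Burgers equation with $\bar u=0$ and $u_0\ge0$. Suppose that $x^\star$ is not a shock at time $T$, and that every shock located at $x^\star$ at an earlier time is simple. This excludes only countably many $x^\star$.*

*Let $Y$ be the minimizer of $\mathcal A_{u_0}(x^\star,\cdot)$. Let $\mathcal J$ be the family of basins of those earlier shocks, each taken when the shock is at $x^\star$. These are disjoint subintervals of $(Y,x^\star)$. Along quasi-uniform meshes with $\delta\to0$, the measures with mass $\phi_i(v_{x^\star})$ at $y_i$ converge weakly to the density*

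$$\varphi_{x^\star}(y)=\frac1T\begin{cases}|J|\,u_0(y)\big/\int_Ju_0,&y\in J\in\mathcal J,\\[2pt]1,&y\in(Y,x^\star)\setminus\bigcup\mathcal J,\\[2pt]0,&\text{otherwise.}\end{cases} \tag{9}$$

*Proof sketch (full proof in Section A.4).* As players arrive in random order, the minimizer moves from $x^\star$ to $Y$, and each player receives $1/T$ times the displacement it causes. Small displacements are caused by nearby players. A jump across $J$ is a perturbed weighted majority game, to which we apply Neyman's theorem shortly before the threshold is reached. □

If no shock has passed $x^\star$, the density is constant, whatever the shape of the input. The Shapley value thus spreads evenly over $(Y,x^\star)$, although a small change of the input affects the prediction only through a neighbourhood of $Y$.

### 4.4 Higher dimensions

Now let $\Omega\subset\mathbb R^d$ be bounded and measurable, let $\bar u=0$, and let $0\le u_0\le M$ vanish outside $\Omega$. Cells are measurable sets of diameter at most $\delta$. We replace convexity of $f\in C^2(\mathbb R;\mathbb R^d)$ by *genuine nonlinearity*: for some $C,\alpha>0$, all unit vectors $(\xi_0,\xi)$ and all $s>0$,

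$$\big|\{c\in[0,M]:|\xi_0+\xi\cdot f'(c)|<s\}\big|\le Cs^\alpha. \tag{10}$$

Write $u^t(\tau,x)$ for the solution with initial state $tu_0$.

**Definition 7** (Regular ray). Fix $r\in(0,1]$. A line $\gamma(\tau)=y+\tau f'(c)$ is a *regular ray at level $t$* if $u^t$ is $(1/r)$-Lipschitz on the tube $\{0\le\tau\le T+r,\ |x-\gamma(\tau)|\le r\}$ and equals $c$ on its axis.

Shocks are allowed anywhere outside the tube.

**Theorem 8** (Away from shocks). *Assume Eq. (10) and fix $r$.*

*(i) Suppose that at every level $t\in[0,1]$ some regular ray satisfies $\gamma(T)=x^\star$. Then, for every continuous function $a$ on $\mathbb R^d$,*

$$\sum_i\phi_i(v_{x^\star})\,a(y_i)\ \longrightarrow\ \int_0^{\mathcal Fu_0(x^\star)}a\big(x^\star-Tf'(c)\big)\,dc\qquad(\delta\to0). \tag{11}$$

*(ii) Suppose that at every level some regular ray starts at $y$. Fix $w$, $k\ge2$ and $\eta>0$. There are $C,c_0>0$ such that*

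$$\sup_{x^\star}|I^w(v_{x^\star};R)|\le C\exp(-c_0\delta^{-d})$$

*for every set $R$ of $k$ cells of which one contains $y$ and another is disjoint from the ball $B(y,\eta)$.*

*Proof sketch (full proof in Section A.5).* Near a regular ray, the solution of a typical masked input is uniformly close to $u^t$ after a short initial layer. Perturbations that start near the ray then stay near it, and other perturbations cannot reach it. □

The kinetic formulation decomposes a solution into layers $c$ that travel with velocity $f'(c)$. By Eq. (11), the Shapley value credits each layer to the point from which it started.

## 5 EXAMPLES

**A single block.** Take the Burgers equation with $\bar u=0$, $u_0=\mathbb 1_{[0,1]}$ and $T=1$. At time $\tau\le1$, there is one shock, located at $1+\tau/2$, with basin $(1-\tau/2,1+\tau/2)$. For the first-moment readout, the FSII limit on $[0,1]^2$ is

$$\Phi(y,z)=3\,(2\min\{y,z\}-1)_+^2,\qquad\Phi^{\rm diag}(y)=3s^2-2s^3,\quad s=\min\{1,2-2y\}.$$

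The two parts have masses $1/8$ and $3/4$, so six sevenths of the pair mass lie on the diagonal. As a check, direct integration gives $V^0(tu_0)=t/2+t^2/2-t^3/24$. Its second derivative has mean $7/8$ under the weight $6t(1-t)$.

For the point readout at $x^\star=5/4$, Eq. (9) gives Shapley density $1$ on $(1/4,3/4)$ and $2$ on $(3/4,1)$.

**The sign of an interaction.** Let $h\ge0$, $w\ge0$, and let $g$ be a bump centred at $x^\star$. In Eq. (5), a common shock contributes positively when it lies to the left of $x^\star$ and negatively when it lies to the right. For right-moving waves, a sensor just ahead of the shock therefore sees synergy, and a sensor just behind it sees redundancy. The same order of signs appears in Figure 3 of Anonymous (2026).

## 6 CONCLUSION AND DISCUSSION

We computed the continuum limit of hard-mask attributions for convex conservation laws. The many small shocks created by masking leave no trace in the interactions between distinct points. For the Burgers equation with zero baseline, those interactions record the shocks of the explained solution. The formulas also give reference values for testing explainers on a nonlinear equation, and they suggest adding a separate diagonal head at small viscosity.

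**Limitations.** Our results concern solution operators. A trained surrogate need not have the same attributions, since it may be inaccurate on masked inputs. The formulas through shocks are restricted to convex fluxes on the line, and the pair formula requires a $C^1$ readout. Theorems 3 and 6 give no convergence rate.

For **future work**, the main questions are the interaction kernel of multidimensional shocks, the case of systems, and the width of the diagonal layer on a finite mesh.

### AI use statement

This paper, including its proofs, was written by a language model. It contains no numerical experiments.

## A PROOFS

### A.1 Basins and local limits

**Lemma 9** (Basins). *Let $u\in L^\infty(\mathbb R)$.*

*(a) At a Lebesgue point $y$ of $u$, the destination exists and is unique. If $y$ lies in no basin, then $X_u(y)=y+Tf'(u(y))$.*

*(b) A basin at time $T'<T$ is contained in a basin at time $T$.*

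*(c) For all but countably many $T$, every shock is simple.*

*Proof.* (a) The minimizer correspondence is monotone and has a closed graph, and $Y^\pm(x)-x$ is bounded. Hence the intervals $[Y^-(x),Y^+(x)]$ cover $\mathbb R$. If $y$ is a minimizer for $x$, differentiation in $y$ gives $u(y)=L'((x-y)/T)$, that is, $x=y+Tf'(u(y))$. A point in two of the intervals is a minimizer for both values of $x$, which is therefore impossible. A point in no basin is an endpoint of its interval, and hence a minimizer.

(b) Let $y$ be a minimizer for $(x,T)$ and put $x':=y+(T'/T)(x-y)$. Strict convexity gives

$$TL\Big(\frac{x-y'}T\Big)\le T'L\Big(\frac{x'-y'}{T'}\Big)+(T-T')L\Big(\frac{x-x'}{T-T'}\Big),$$

with equality exactly at $y'=y$. So $y$ is the unique minimizer for $(x',T')$. By monotonicity, it lies in no basin at time $T'$. A basin at time $T'$ thus contains no minimizer at time $T$, so it lies within one basin at time $T$.

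(c) Suppose that $y_1<y_2<y_3$ are minimizers for $(x,T)$. Choose rationals in $(y_1,y_2)$ and $(y_2,y_3)$. They share a basin at time $T$. They share none earlier, since $y_2$ lies in no earlier basin. So $T$ is determined by a pair of rationals. □

For $\varepsilon>0$, let $\mathsf Y$ have density proportional to $e^{-\mathcal A_u(x,\cdot)/\varepsilon}$. Put

$$G_x(y):=\mathbb P(\mathsf Y>y),\qquad q_x(z):=\frac1TL''\Big(\frac{x-z}T\Big)\in\Big[\frac\kappa T,\frac1{\kappa T}\Big],$$

$$C_x(y,z):=\frac1\varepsilon\operatorname{Cov}\big(\mathbb 1[\mathsf Y>y],\mathbb 1[\mathsf Y>z]\big)=\frac{(1-G_x(y\wedge z))\,G_x(y\vee z)}\varepsilon.$$

A shock at $x$ with basin $J$ has strength $[u]_J=\int_Jq_x$.

**Lemma 10** (Derivatives). *Let $\varepsilon>0$ and $u\in L^\infty(\mathbb R)$. For bounded $a,b$ supported in $\Omega$,*

$$DV^\varepsilon(u)[a]=\int\psi_u\,a,\qquad D^2V^\varepsilon(u)[a,b]=\iint H_u(y,z)\,a(y)b(z)\,dy\,dz,$$

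*where $\psi_u(y):=\int g(x)\,\partial_xG_x(y)\,dx$ and $H_u(y,z):=\int g'(x)\,C_x(y,z)\,dx$. The function $x\mapsto G_x(y)$ increases from $0$ to $1$, and*

$$\partial_xG_x(y)=\int_{\mathbb R}C_x(y,z)\,q_x(z)\,dz. \tag{12}$$

*With $\Lambda:=T\|g'\|_\infty/\kappa$,*

$$|\psi_u|\le\|g\|_\infty,\qquad\int|H_u(y,z)|\,dz\le\Lambda,\qquad|H_u(y,z)|\le\frac\Lambda{|y-z|}. \tag{13}$$

*Proof.* The action grows quadratically in $y$, so we may differentiate under the integral in Eq. (3). This gives

$$\partial_xG_x(y)=\frac1\varepsilon\operatorname{Cov}\Big(\mathbb 1[\mathsf Y>y],\,-L'\Big(\frac{x-\mathsf Y}T\Big)\Big).$$

Up to a constant, the second argument equals $\int q_x(z)\big(\mathbb 1[\mathsf Y>z]-\mathbb 1[0>z]\big)\,dz$. This proves Eq. (12) and monotonicity. Since $u$ is bounded, the laws of $\mathsf Y-x$ are tight. So $G_x(y)$ tends to $0$ as $x\to-\infty$ and to $1$ as $x\to\infty$.

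Next, $P_a(\mathsf Y)=\int a(y)\mathbb 1[\mathsf Y>y]\,dy$. Hence the derivative of $W^\varepsilon_u(x)$ in the direction $a$ is $\int G_x\,a$. The derivative of $G_x(y)$ in the direction $b$ is $-\int C_x(y,z)b(z)\,dz$. Inserting these into $V^\varepsilon(u)=-\int g'W^\varepsilon_u$ gives both formulas.

The first bound holds because $\partial_xG_x(y)$ is a probability density in $x$. Integrating Eq. (12) gives $\iint C_x(y,z)\,dz\,dx\le T/\kappa$, which is the second bound. Finally, $C_x(y,\cdot)$ is nonnegative and decreases away from $y$. So $|y-z|\,C_x(y,z)\le\int C_x(y,s)\,ds$, which gives the third. □

**Lemma 11** (Local limits). *Let $u,U_m\in L^\infty(\mathbb R)$ with $P_{U_m}\to P_u$ uniformly, and let $0<\varepsilon_m\to0$. Write $\psi_m,H_m$ for the kernels at $(U_m,\varepsilon_m)$ and $X:=X_u$. Let $y_m\to y$ and $z_m\to z$, where $y,z$ are Lebesgue points of $u$.*

*(a) $\psi_m(y_m)\to g(X(y))$.*

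*(b) If $X(y)\ne X(z)$, then $H_m(y_m,z_m)\to0$.*

*(c) If $y,z$ lie in the basin $J$ of a simple shock, then $H_m(y_m,z_m)\to g'(X(y))/[u]_J$. Moreover, $\sup_s|H_m(y_m,s)|$ stays bounded.*

*Proof.* We start with a Laplace estimate. Let $N$ be compact, and let the open set $O$ contain all minimizers of $\mathcal A_u(x,\cdot)$ for $x\in N$. Outside $O$, the action exceeds its minimum by a fixed positive amount and grows quadratically. Near its minimum it is Lipschitz, uniformly on $N$. Replacing $u$ by $U_m$ changes the Gibbs density by a factor of at most $\exp(2\|P_{U_m}-P_u\|_\infty/\varepsilon_m)$. Hence, for some $c>0$ and all large $m$,

$$\sup_{x\in N}\mathbb E\big[(1+|\mathsf Y|)\,\mathbb 1[\mathsf Y\notin O]\big]\le e^{-c/\varepsilon_m}=o(\varepsilon_m). \tag{14}$$

Here and below, $\mathsf Y$, $G$ and $C$ refer to $(U_m,\varepsilon_m)$.

(a) If $x<X(y)$, all minimizers for $x$ are smaller than $y$. If $x>X(y)$, they are all larger. By Eq. (14),

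$$G_x(y_m)=o(\varepsilon_m)\ \text{ for }x<X(y),\qquad1-G_x(y_m)=o(\varepsilon_m)\ \text{ for }x>X(y). \tag{15}$$

By monotonicity in $x$, these estimates are uniform outside any neighbourhood of $X(y)$. The probability densities $\partial_xG_x(y_m)$ therefore concentrate at $X(y)$.

(b) We have $C_x(y_m,z_m)\le\min\{C_x(y_m,y_m),C_x(z_m,z_m)\}$. By Eq. (15), the first term tends to zero uniformly away from $X(y)$, and the second does so away from $X(z)$. So $C_x(y_m,z_m)\to0$ uniformly in $x$.

(c) Write $J=(a,b)$, $x_0:=X(y)$ and $\Gamma_x:=C_x(y_m,y_m)$. Fix a small $\eta>0$ with $y,z\in(a+\eta,b-\eta)$. Since the shock is simple, there is a compact interval $N$, with $x_0$ in its interior, on which all minimizers are at distance less than $\eta$ from $\{a,b\}$. Shrink $N$ so that $|g'(x)-g'(x_0)|\le\eta$ and $|\int_Jq_x-[u]_J|\le\eta$ on $N$.

By Eq. (14), uniformly for $x\in N$,

$$\sup_{s\in[a+\eta,b-\eta]}|C_x(y_m,s)-\Gamma_x|=o(1),\qquad\int_{\mathbb R\setminus[a-\eta,b+\eta]}C_x(y_m,s)\,ds=o(1).$$

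On the remaining set of length $4\eta$, we use $0\le C_x(y_m,s)\le\Gamma_x$. Eq. (12) becomes

$$\partial_xG_x(y_m)=\Gamma_x\big([u]_J+O(\eta)\big)+o(1),\qquad x\in N.$$

The integral of the left side over $N$ tends to $1$. Hence $\int_N\Gamma_x\,dx=1/[u]_J+O(\eta)+o(1)$. Outside $N$, we have $\Gamma_x\to0$ uniformly by Eq. (15). It follows that

$$H_m(y_m,z_m)=g'(x_0)/[u]_J+O(\eta)+o(1),$$

and we let $\eta\to0$. The last claim follows from $|H_m(y_m,s)|\le\int|g'(x)|\,\Gamma_x\,dx$. □

### A.2 Proof of Theorem 3 (shock limit)

**Admissible times.** We prove the theorem for every $T$ such that, for almost every $t$, all shocks of $u_t$ at time $T$ are simple.

The set of $(t,T)$ at which some action has three minimizers is $\sigma$-compact. By Lemma 9(c), its section at each fixed $t$ is countable. By Fubini's theorem, almost every $T$ is admissible. For the Burgers flux with $\bar u=0$ and $t>0$,

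$$tP_{u_0}(y)+\frac{(x-y)^2}{2T}=t\Big(P_{u_0}(y)+\frac{(x-y)^2}{2tT}\Big). \tag{16}$$

So $tu_0$ at time $T$ has the same minimizers as $u_0$ at time $tT$. By Lemma 9(c), every $T$ is admissible in this case.

**Reduction to $\varepsilon_m>0$.** For fixed $u$, we have $W_u^\varepsilon\to\min_y\mathcal A_u(\cdot,y)$ locally uniformly, so $V^\varepsilon(u)\to V^0(u)$. Each mesh has finitely many coalitions. We may therefore replace $\varepsilon_m=0$ by a positive number below $1/m$ that changes $\varphi_m$ and $\Phi_m$ by at most $1/m$.

**Random inputs.** Let $\xi_l$ be independent, uniform on $[0,1]$ for $l\in R$, and Bernoulli$(t)$ otherwise. Put $U:=\bar u+h\sum_l\xi_l\mathbb 1_{B_l}$. The fundamental theorem of calculus and Lemma 10 give, for $R=\{i\}$ and $R=\{i,j\}$ respectively,

$$\mathbb E_t[\Delta_iv_m]=\mathbb E\int_{B_i}h\,\psi_U,\qquad\mathbb E_t[\Delta_{ij}v_m]=\mathbb E\iint_{B_i\times B_j}h(y')h(z')H_U(y',z')\,dy'dz'. \tag{17}$$

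Up to an error $O(\delta_m)$, the values of $P_U-P_{u_t}$ are the partial sums of the centred variables $(\xi_l-t)\int_{B_l}h$, $l\notin R$, in spatial order. Their total variance is at most $\|h\|_\infty^2\delta_m$. By Kolmogorov's inequality,

$$\|P_U-P_{u_t}\|_\infty\to0\quad\text{in probability.} \tag{18}$$

**Part (i).** Let $y$ be a Lebesgue point of both $\bar u$ and $h$. For $y\in B_i$, put $e_m(t,y):=\mathbb E_t[\Delta_iv_m]/|B_i|$. Lemma 11(a) holds along all sequences, so Eq. (18) implies

$$\sup_{y'\in B_i}|\psi_U(y')-g(X_t(y))|\to0\quad\text{in probability.}$$

Since $\psi_U$ is bounded and $y$ is a Lebesgue point of $h$,

$$e_m(t,y)\to h(y)\,g(X_t(y))\quad\text{for every }t\in[0,1],\qquad|e_m|\le\|h\|_\infty\|g\|_\infty. \tag{19}$$

Integrating against $w$ proves (i).

**Part (ii).** For each $t$, the basins have countably many endpoints. So almost every pair $(y,z)$ consists of distinct Lebesgue points that, for almost every $t$, are not endpoints. For almost every $t$, either case (b) or case (c) of Lemma 11 then applies to $u_t$.

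For large $m$, Eq. (13) bounds $|H_U|$ on $B_i\times B_j$ by $2\Lambda/|y-z|$, uniformly in $U$ and $t$. As in part (i), the quotient $\mathbb E_t[\Delta_{ij}v_m]/(|B_i||B_j|)$ converges boundedly. Its limit is $h(y)h(z)g'(X_t(y))/[u_t]_{J_t(y)}$ if $z\in J_t(y)$, and $0$ otherwise. Integrating against $w$ proves (ii).

**Part (iii) for disjoint regions.** The left side of Eq. (7) is $\int_{S_1\times S_2}\Phi_m$. If $S_1$ and $S_2$ are disjoint finite unions of intervals, then $1/|y-z|$ is integrable on $S_1\times S_2$. By Eqs. (13) and (17), $|\Phi_m|$ is at most a constant times the cell averages of this function. Conditional expectations of one integrable function are uniformly integrable. So part (ii) and Vitali's theorem give Eq. (7).

**Row sums.** Differentiating the Bernoulli expectation gives the exact identity

$$\frac d{dt}\mathbb E_t[\Delta_iv_m]=\sum_{j\ne i}\mathbb E_t[\Delta_{ij}v_m].$$

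Therefore

$$\int_\Omega\Phi_m(y,z)\,dz=\big[w(t)\,e_m(t,y)\big]_{t=0}^{1}-\int_0^1w'(t)\,e_m(t,y)\,dt. \tag{20}$$

Fix $y$ as in part (i) and put $\beta(t):=g(X_t(y))$. By Lemma 11(a), $\beta$ is the pointwise limit of $t\mapsto\psi_{u_t}(y)$ as $\varepsilon\to0$. These functions have the derivatives $\int H_{u_t}(y,z)h(z)\,dz$, which are bounded by $\Lambda\|h\|_\infty$. So $\beta$ is Lipschitz, and the derivatives converge weakly-$*$ to $\beta'$.

If $y$ lies in the basin $J$ of a simple shock of $u_t$, then Lemma 11(b,c) and bounded convergence give the pointwise limit of these derivatives. Hence, for almost every $t$ with $J=J_t(y)\neq\emptyset$,

$$\beta'(t)=\frac{g'(X_t(y))}{[u_t]_J}\int_Jh.$$

On the set where $J_t(y)=\emptyset$, Lemma 9(a) shows that $\beta$ agrees with the $C^1$ function $t\mapsto g(y+Tf'(u_t(y)))$. Their derivatives agree almost everywhere on that set, so there

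$$\beta'(t)=Tf''(u_t(y))\,h(y)\,g'(X_t(y)).$$

Now pass to the limit in Eq. (20) using Eq. (19), and integrate by parts again. This gives, boundedly and for almost every $y$,

$$\int_\Omega\Phi_m(y,z)\,dz\to h(y)\int_0^1\beta'w\,dt=\int_\Omega\Phi(y,z)\,dz+\Phi^{\rm diag}(y).$$

Here $\Phi$ is integrable because $[u_t]_J\ge\kappa|J|/T$. So Eq. (7) holds for $S_2=\Omega$. Subtracting the disjoint case $(S_1,\Omega\setminus S_1)$ gives it for $S_1=S_2$. The general case follows by additivity. □

### A.3 Proof of Corollary 5 (physical content)

By Eq. (16), $J_t(y)=J^{tT}(y)$. For the Burgers flux, $[u_t]_J=|J|/T$. Substituting $\tau=tT$ in Eq. (5), and using that basins are nested by Lemma 9(b), gives Eq. (8). Part (i) follows because $w>0$ on $(0,1)$.

For fixed $y$, the value $K(y,z)$ is a nonincreasing function of $\theta(y,z)$. Hence

$$\min\{K(y,z),K(y,z')\}=\int_{\{\tau\le T:\ z,z'\in J^\tau(y)\}}\frac{w(\tau/T)}{|J^\tau(y)|}\,d\tau.$$

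Integration over $z'$ cancels the denominator and leaves $T\int_s^1w=T(1-3s^2+2s^3)$. This function is strictly decreasing on $[0,1]$, which proves (ii).

For (iii), we use $|J|^{-1}\iint_{J\times J}(y-z)^2\,dy\,dz=|J|^3/6$. By Tonelli's theorem, the left side equals $\int_0^Tw(\tau/T)\sum_J|J|^3/6\,d\tau$, where $J$ runs over the basins at time $\tau$. For $\tau>0$, the solution is locally of bounded variation. Its energy is therefore dissipated only at shocks, and a shock dissipates at one twelfth of the cube of its strength (Dafermos, 2016). The strength at time $\tau$ is $|J|/\tau$. So $\sum_J|J|^3=12\tau^3\mathcal D(\tau)$ for almost every $\tau$. □

### A.4 Proof of Theorem 6 (point readouts)

We use the following result.

**Renewal theorem** (Neyman, 1982). *For every $\lambda>0$ there are $k_0,\rho_0>0$ with the following property. Let weights $p_i\ge0$ sum to $1$, with $\rho:=\max_ip_i<\rho_0$, and let $k_0\rho<Q<1-k_0\rho$. In a uniformly random order, let $\pi_i$ be the probability that the running sum first reaches $Q$ at $i$. Then $\sum_i|\pi_i-p_i|<\lambda$.*

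Only countably many $x^\star$ are excluded, by Lemma 9(c) and because there are countably many shocks at each time.

**Random order.** Give the players independent uniform arrival times in $[0,1]$. Let $U_t$ equal $u_0$ on the cells that have arrived by time $t$, and $0$ elsewhere. By Eq. (18) and monotonicity in $t$,

$$\sup_t\|P_{U_t}-tP_{u_0}\|_\infty\to0\quad\text{in probability.} \tag{21}$$

Let $Y_t$ be the smallest minimizer of $\mathcal A_{U_t}(x^\star,\cdot)$. Then $\mathcal FU_t(x^\star)=(x^\star-Y_t)/T$, with $Y_0=x^\star$ and $Y_1=Y$. An arrival adds a nondecreasing function to the action, so $Y_t$ is nonincreasing. If the arrival of $i$ moves the minimizer, the added function is not constant between the old and new positions. So $B_i$ meets the interval between them.

For $s\in(Y,x^\star)$, let $i(s)$ be the player whose arrival first makes $Y_t<s$. Then

$$\phi_i(v_{x^\star})=\frac1T\int_Y^{x^\star}\mathbb P(i(s)=i)\,ds. \tag{22}$$

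It suffices to find the limit law of $y_{i(s)}$ for almost every $s$.

**The limiting motion.** Let $\mathcal M(t)$ be the set of minimizers of $\mathcal A_{tu_0}(x^\star,\cdot)$. We claim that $\max\mathcal M(t')\le\min\mathcal M(t)$ for $t<t'$. Otherwise, there are $y<y'$ with $y\in\mathcal M(t)$ and $y'\in\mathcal M(t')$. Adding their minimality inequalities shows that $P_{u_0}$ is constant on $[y,y']$. Both points then minimize the same strictly convex function on that interval, which is impossible.

By Eq. (16) and our hypothesis, $\mathcal M(t)$ has at most two elements, and the intervals between two-element sets form $\mathcal J$. These intervals are therefore disjoint and lie in $(Y,x^\star)$. The same convexity argument shows that $\int_Ju_0>0$ for each of them.

The correspondence $\mathcal M$ is monotone and has a closed graph. So for all but countably many $s\in(Y,x^\star)$, there is a unique $t_s$ with $s\in[\min\mathcal M(t_s),\max\mathcal M(t_s)]$. It lies in $(0,1)$, and after discarding the endpoints of the intervals in $\mathcal J$, either $\mathcal M(t_s)=\{s\}$ or $s\in J\in\mathcal J$. By Eq. (21), the arrival time of $i(s)$ tends to $t_s$ in probability.

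If $\mathcal M(t_s)=\{s\}$, the minimizers just before and after this arrival both tend to $s$. Hence $y_{i(s)}\to s$ in probability.

**A jump.** Let $s\in J=(a,b)$ with $\mathcal M(t_s)=\{a,b\}$. Fix $\lambda>0$ and the corresponding $k_0$. Take $\eta>0$ so small that $J_\eta:=(a+\eta,b-\eta)$ contains $s$ and carries more than half of $\int_Ju_0$. Put

$$Z(t):=\min_{|y-b|\le\eta}\mathcal A_{U_t}(x^\star,y)-\min_{|y-a|\le\eta}\mathcal A_{U_t}(x^\star,y).$$

The process $Z$ is nondecreasing, with jumps of at most $\mu:=\|u_0\|_\infty\delta$. By Eq. (21), it converges uniformly in probability to a strictly increasing function that vanishes at $t_s$. With probability tending to one, all minimizers at times near $t_s$ lie within $\eta$ of $\{a,b\}$. Hence, with probability tending to one, $i(s)$ is the first player to make $Z\ge0$.

Call a cell *inner* if it is contained in $J_\eta$. Call it an *edge cell* if it meets $[a-\eta,b+\eta]$ and is not inner. An inner cell increases $Z$ by exactly its mass $\int_{B_i}u_0$. Cells of neither type leave $Z$ unchanged. By quasi-uniformity, there are $O(1+\eta/\delta)$ edge cells.

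Let $\sigma$ be the first time with $Z\ge-(k_0+2)\mu$. Then $\sigma\to t_s$ in probability, and for fine meshes

$$(k_0+1)\mu<-Z(\sigma)\le(k_0+2)\mu.$$

Condition on the history up to $\sigma$. The remaining arrival times are independent and uniform on $(\sigma,1]$. By Eq. (21), the remaining inner masses converge weakly, in probability, to the measure $(1-t_s)u_0\mathbb 1_{J_\eta}\,dy$.

Let $i'$ be the inner player at which the inner mass arriving after $\sigma$ first reaches $-Z(\sigma)$. After normalizing the masses, the renewal theorem applies with probability tending to one. So the conditional law of $i'$ is within $\lambda$ in $\ell^1$ of the normalized remaining inner masses.

The player $i'$ is the first to make $Z\ge0$ unless an edge cell arrives after $\sigma$ and before $i'$. With probability tending to one, the remaining inner mass exceeds $W_0:=\frac12(1-t_s)\int_Ju_0$. The inner mass arriving in $(\sigma,\sigma+C_0\delta]$ then has mean at least $C_0W_0\delta$, and its variance is at most $\mu$ times its mean. By Chebyshev's inequality, there is a $C_0$, independent of $\eta$ and $\delta$, such that $i'$ arrives in this window with probability at least $1-\lambda$. An edge cell arrives in the window with probability $O(C_0(\eta+\delta))$.

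Let $\delta\to0$, then $\eta\to0$, and then $\lambda\to0$. The law of $y_{i(s)}$ tends to $u_0\mathbb 1_J\,dy/\int_Ju_0$. Dominated convergence in Eq. (22) gives Eq. (9). □

### A.5 Proof of Theorem 8 (away from shocks)

We use three published facts about entropy solutions with values in $[0,M]$.

* **Comparison** (Kruzhkov, 1970). Solutions are unique, preserve order, and are continuous in time with values in $L^1_{\rm loc}$. Two solutions satisfy
$$\partial_\tau|u-u'|+\operatorname{div}\big(b\,|u-u'|\big)\le0,\qquad b:=\int_0^1f'(su+(1-s)u')\,ds. \tag{23}$$
* **Compactness.** Under Eq. (10), families of solutions are precompact in $L^1_{\rm loc}((0,\infty)\times\mathbb R^d)$ (Lions et al., 1994). A bounded entropy solution in this open half-space has a strong initial trace (Panov, 2005). With uniqueness, it follows that weak-$*$ convergence of the initial states implies $L^1_{\rm loc}$ convergence of the solutions.
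* **Local boundedness** (Silvestre, 2019, Thm. 6.1). Under Eq. (10), a nonnegative entropy subsolution bounded by $M$ on a space-time ball of radius $2$ satisfies $\|u\|_{L^\infty(B(0,1))}\le C\|u\|_{L^1(B(0,2))}^{\vartheta}$ for some $C,\vartheta>0$. This applies to $(u-c)_+$ and, after reflection, to $(c-u)_+$, uniformly in $c\in[0,M]$.

Fix bounded nonnegative functions $\chi_1,\chi_2,\dots$ whose span is dense in $L^1(\Omega)$. Call an input $0\le U\le u_0$ *$(t,N)$-typical* if $|\int(U-tu_0)\chi_l|\le1/N$ for all $l\le N$.

**Lemma 12** (Tubes). *For every $\eta\in(0,r)$ there are $\rho,\beta>0$ and $N$ such that the following holds. Let $\gamma(\tau)=y+\tau f'(c)$ be a regular ray at any level $t$, and let $U,U'$ be $(t,N)$-typical.*

*(a) $|\mathcal FU-c|\le\eta$ on $B(\gamma(T),2\rho)$.*

*(b) If $U=U'$ on $B(y,\eta)$, then $\mathcal FU=\mathcal FU'$ on $B(\gamma(T),2\rho)$.*

*(c) If $U=U'$ outside $B(y,\beta)$, then $\mathcal FU=\mathcal FU'$ outside $\overline{B(\gamma(T),\rho)}$.*

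*Proof.* Let $u,u'$ be the solutions with initial states $U,U'$, and let $\lambda>0$. We first show that, for large $N$,

$$|u-u^t|\le\lambda\quad\text{a.e. on }\{\lambda\le\tau\le T,\ |x-\gamma(\tau)|\le r/2\}. \tag{24}$$

If $U_N$ is $(t_N,N)$-typical and $t_N\to t$ along a subsequence, then both $U_N$ and $t_Nu_0$ converge weakly-$*$ to $tu_0$. Up to time $T+r$, all solutions are bounded and supported in a fixed compact set. So compactness gives $\|u-u^t\|_{L^1([0,T+r]\times\mathbb R^d)}\to0$ as $N\to\infty$, uniformly over $t$ and typical $U$.

Around each point of the set in Eq. (24), take a space-time ball of a fixed small radius. We choose the radius so that the doubled ball lies in the tube and $u^t$ oscillates on it by at most $\lambda/2$. Let $c_+$ and $c_-$ be the maximum and minimum of $u^t$ on the doubled ball. There, $(u-c_+)_+$ and $(c_--u)_+$ are at most $|u-u^t|$. Rescaled local boundedness makes both at most $\lambda/2$ on the original ball for large $N$. This proves Eq. (24), which also holds at $\tau=T$ by continuity in time.

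Put $\ell(\tau,x):=|x-\gamma(\tau)|$. On $\{\ell\le r/2\}$, the velocity in Eq. (23) satisfies

$$|b-f'(c)|\le\Lambda_0\ell+\omega(\tau),\qquad\Lambda_0:=\max_{[0,M]}|f''|/r.$$

Here $\omega=O(1)$ for $\tau<\lambda$ and $\omega=O(\lambda)$ afterwards, so $\int_0^T\omega\le C_1\lambda$. Hence $|(\partial_\tau+b\cdot\nabla)\ell|\le\Lambda_0\ell+\omega$ on that set. The functions

$$\Theta_-:=e^{-\Lambda_0\tau}\ell-\int_0^\tau\omega,\qquad\Theta_+:=e^{\Lambda_0\tau}\ell+e^{\Lambda_0T}\int_0^\tau\omega$$

therefore satisfy $(\partial_\tau+b\cdot\nabla)\Theta_-\le0\le(\partial_\tau+b\cdot\nabla)\Theta_+$ there. Set $\rho:=r\eta e^{-\Lambda_0T}/16$, and choose $\beta$ and $\lambda\le\eta/2$ with $e^{\Lambda_0T}(2\beta+C_1\lambda)\le\rho$.

Part (a) follows from Eq. (24), because $\lambda+2\rho/r\le\eta$.

For (b), test Eq. (23) with a nonincreasing Lipschitz function of $\Theta_+$ that is $1$ below $\eta/4$ and $0$ above $\eta/2$. For (c), use a nondecreasing Lipschitz function of $\Theta_-$ that is $0$ below $\beta$ and $1$ above $2\beta$.

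Both test functions $\zeta$ vary only in $\{\ell\le r/2\}$, so $(\partial_\tau+b\cdot\nabla)\zeta\le0$ almost everywhere. Hence $\int\zeta\,|u-u'|\,dx$ is nonincreasing in $\tau$. It vanishes at $\tau=0$ by hypothesis. At time $T$, the first test function equals $1$ on $\{\ell<2\rho\}$, and the second equals $1$ on $\{\ell>\rho\}$. These sets are open, so the semicontinuous representatives agree on them. □

*Proof of Theorem 8.* (i) Fix $\eta\in(0,r)$ and take $N$ from Lemma 12. Let $U_t$ be the random-order input of Section A.4. Each $\int U_t\chi_l$ is monotone in $t$, with mean $t\int u_0\chi_l$ and variance $O(\delta^d)$. So, with probability tending to one, $U_t$ and its left limit are $(t,N)$-typical for all $t$ simultaneously.

By comparison, $\mathcal FU_t(x^\star)$ increases from $0$ to $\mathcal Fu_0(x^\star)$. Let $i(c)$ be the player whose arrival first lifts it above $c$. Then

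$$\phi_i(v_{x^\star})=\int_0^{\mathcal Fu_0(x^\star)}\mathbb P(i(c)=i)\,dc.$$

Let $t$ be the arrival time of $i(c)$. Take a regular ray at level $t$ that ends at $x^\star$, and let $c_t$ be its value. On the typical event, Lemma 12(a) gives $|c-c_t|\le\eta$. Lemma 12(b) shows that $B_{i(c)}$ meets the $\eta$-ball around $x^\star-Tf'(c_t)$. Hence

$$|y_{i(c)}-(x^\star-Tf'(c))|\le C\eta+\delta$$

for all $c$. Letting $\delta\to0$ and then $\eta\to0$ proves Eq. (11).

(ii) We may assume that $\eta<r$ and that $\delta<\beta$ is small, since $|I^w|$ is bounded. Changing the $k$ cells of $R$ alters each $\int U\chi_l$ by $O(\delta^d)$. Moreover, $\sum_i(\int_{B_i}u_0\chi_l)^2=O(\delta^d)$. By Hoeffding's inequality, all $2^k$ inputs in $\Delta_Rv_{x^\star}(S)$ are $(t,N)$-typical, except with probability at most $2N\exp(-c_0\delta^{-d})$, uniformly in $t$.

Assume that they are, and take a regular ray $\gamma$ at level $t$ that starts at $y$. If $|x^\star-\gamma(T)|<2\rho$, switching the distant cell never changes the readout, by Lemma 12(b). Otherwise, switching the cell containing $y$ never changes it, by Lemma 12(c). In both cases, $\Delta_Rv_{x^\star}(S)=0$. On the exceptional event, $|\Delta_Rv_{x^\star}(S)|\le2^kM$. Inserting these bounds into Eq. (1) proves the claim. □
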